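# Identifiability of neural networks activated by wavelet sigmoidal functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine all identities between neural networks with one hidden layer and arbitrary real weights and thresholds, when the activation is the primitive of a real, compactly supported, orthonormal scaling function other than Haar's. Two such networks agree on $\mathbb{R}^n$ if and only if the refinement equation transforms them into the same network. This follows from a local theorem: if a network belongs, on some domain, to a regularity class which does not contain its activation, then every maximal group of dyadically related neurons sums to a polynomial there. In particular, almost every network is determined by its size and by its values on $\mathbb{R}^n$. Up to reflections, the results extend to networks which mix several such activations, and to any compactly supported refinable function with linearly independent translates, except the B-splines. For the symmetric spline scaling functions of degree at least one, reflection is the only identity on $\mathbb{R}^n$.

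**Keywords** Sigmoidal functions · Identifiability of neural networks · Wavelet-scaling functions · Refinement equation · Local linear independence

**Mathematics Subject Classification** 41A30 · 42C40 · 39B22 · 68T07

## 1 Introduction

In this paper, we study the sigmoidal functions which Costarelli and Spigler [4, Sect. 4] associated with multiresolution approximations, namely

$$\sigma_\phi(t):=\int_{-\infty}^t\phi(s)\,ds, \tag{I}$$

where $\phi$ is a real scaling function with integral $1$. They used them as activations of neural networks (NNs)

$$\alpha_0+\sum_{k=1}^N\alpha_k\,\sigma_\phi(x\cdot w_k-\theta_k),\qquad x,\,w_k\in\mathbb{R}^n,\quad w_k\neq0, \tag{II}$$

and proved approximation results for $n=1$, with weights $2^j$ and integer thresholds. We ask whether the parameters in (II), now arbitrary real numbers, can be recovered from the function which the NN computes.

There is an obstruction peculiar to these activations. If $\phi$ is compactly supported, its refinement equation gives

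$$\sigma_\phi(t)=\sum_{k=0}^Lp_k\,\sigma_\phi(2t-k), \tag{III}$$

so that any neuron can be exchanged for finitely many others. Moreover, on a bounded interval, suitable sums of integer translates of $\sigma_\phi$ are polynomials. The question is whether there are further identities, involving for instance the weights $1$, $3$ and $\sqrt2$, and possibly valid only on a small open set.

We show that there are none, provided that $\phi$ is compactly supported and is not the Haar function. Divide the neurons into *blocks*, putting two neurons together when their arguments differ by a map $t\mapsto2^jt+d$, with $j$ an integer and $d$ a dyadic rational. Theorem 4.2 states that, if the NN belongs on a domain to a regularity class which does not contain $\sigma_\phi$, then each block is a polynomial there. Thus neurons cannot even cancel part of each other's roughness: on every domain, the NN is either a polynomial or no smoother than its activation. It follows that (III) generates all identities on $\mathbb{R}^n$ (Theorem 4.3), and that almost every NN is identifiable (Corollary 4.4). Different neurons may even use different scaling functions.

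The uniqueness of the parameters of a NN was established for the hyperbolic tangent by Sussmann [18] and, for several layers and generic parameters, by Fefferman [8]. Other activations were treated in [2,11,20]. These results concern activations without identities like (III). Vlačić and Bölcskei [19] developed a general theory of identifiability modulo the *affine symmetries* of the activation, i.e., the linear relations among its dilates and translates. To apply it, one has to know these symmetries, and Theorem 4.3 lists them for (I). López-Ureña [13] used (III) and the reproduction of linear functions to enlarge a NN without changing its output. For one hidden layer, our results provide a converse.

In wavelet theory, refinement equations are the standard reason why time-scale translates, in contrast with what is conjectured in [9] for time-frequency translates, can be linearly dependent. The closest earlier results known to us are of two kinds. One is the local linear independence of the *integer* translates of a scaling function, due to Meyer [14] and to Lemarié and Malgouyres [12]. The other concerns refinement equations on the whole line with two different integer dilations, or with a noninteger dilation; see Sun and Zhang [17], Dai, Feng and Wang [5] and, for the related Mahler equations, [1]. Theorem 3.9 below allows any finite number of real dilations and translations, holds on every interval, and requires only a gain of regularity in place of an exact identity.

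In Sect. 2 we collect the properties of scaling functions that we need. The univariate theorem is proved in Sect. 3 and applied to NNs in Sect. 4. The spline wavelets considered in [4] are not compactly supported, and are treated in Sect. 5.

## 2 Sigmoidal functions generated by refinable functions

In what follows, functions which agree almost everywhere are identified, intervals denoted by $I$ are open and nonempty, and "smooth" means $C^\infty$. We write $\mathbb{D}$ for the set of dyadic rationals, $\tau_hu:=u(\cdot-h)$, and $\widehat u(v):=\int_{\mathbb{R}}u(t)e^{-ivt}dt$.

**Definition 2.1** A real, compactly supported function $\phi\in L^1(\mathbb{R})$ with $\int_{\mathbb{R}}\phi=1$ belongs to the class $\mathcal R$ if:

(R1) $\phi(x)=2\sum_{k=0}^Lp_k\phi(2x-k)$, for some real $p_k$ with $p_0p_L\ne0$;

(R2) no nonzero complex sequence $(c_k)_{k\in\mathbb{Z}}$ satisfies $\sum_kc_k\phi(\cdot-k)=0$.

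We denote by $\mathcal W$ the set of all $\phi\in\mathcal R$ with orthonormal integer translates, except the Haar function $\chi_{[0,1]}$.

Up to an integer translation and a sign, every real compactly supported orthonormal scaling function other than Haar's belongs to $\mathcal W$. Indeed, the finiteness of the sum in (R1), as well as (R2), follows by taking inner products.

Let $\phi\in\mathcal R$. By (R1), the convex hull of its support is $[0,L]$, and (III) holds. We write

$$P(z):=\sum_{k=0}^Lp_kz^k=\Big(\frac{1+z}2\Big)^{\kappa}Q(z),\qquad Q(-1)\ne0. \tag{1}$$

Then $Q(0)\neq0$, $Q(1)=1$, and $\widehat\phi(2v)=P(e^{-iv})\widehat\phi(v)$. Hence $P$ determines $\phi$, and $Q\equiv1$ exactly when $\phi$ is the B-spline of order $\kappa$. The *reflected* function $\phi^*:=\phi(L-\cdot)$ is also in $\mathcal R$, with the coefficients of $P$ and $Q$ reversed, and

$$\sigma_\phi(t)=1-\sigma_{\phi^*}(L-t). \tag{2}$$

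We call a polynomial $H$ with $H(0)\ne0$ *clean* if:

(a) $H(z)$ and $H(-z)$ have no common zero;

(b) there is no finite nonempty set $Z\subset\mathbb{C}\setminus\{0\}$, mapped onto itself by $z\mapsto z^2$, such that $H(-y)=0$ for all $y\in Z$.

The next lemma is essentially the necessity part of a criterion of Jia and Wang [10].

**Lemma 2.2** *Let $\phi\in\mathcal R$. Then $P$ satisfies* (a), *and $Q(z^q)$ is clean for every odd $q\ge1$.*

*Proof* For $y\neq0$, the function $E_y:=\sum_ky^{-k}\phi(\cdot-k)$ is nonzero by (R2). By (R1),

$$E_{y^2}(x)=P(y)E_y(2x)+P(-y)E_{-y}(2x).$$

This proves (a) for $P$, hence for $Q$. Suppose that $Z$ violates (b) for $Q$, and let $y\in Z$. Then $y\ne1$, and for some $m\geq1$ we have $y^{2^m}=y$ and $E_y(x)=cE_y(2^mx)$. Since $y$ is a root of unity, $E_y$ is periodic. Therefore it has arbitrarily small periods, and is constant. As $E_y(x+1)=y^{-1}E_y(x)$, it vanishes, a contradiction.

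Finally, for odd $q$, the map $z\mapsto z^q$ transforms a violation of (a) or (b) for $Q(z^q)$ into one for $Q$. □

The following lemma collects some facts on integer translates. Part (i) is the local linear independence of [12,14], part (iii) is a local form of the Strang–Fix theory [15], and the matrices in the proof are those of [7].

**Lemma 2.3** *Let $\phi\in\mathcal R$ and $u=\sum_kc_k\phi(\cdot-k)$. Call $k$ active on $I$ if $(k,k+L)\cap I\neq\emptyset$.*

*(i) If $u=0$ on $I$, then $c_k=0$ for every active $k$.*

*(ii) If $u$ is smooth on a subinterval of $(m,m+1)$, $m\in\mathbb{Z}$, then it is a polynomial on $(m,m+1)$. Consequently, if $u$ is smooth on $I$, it is a polynomial on $I$.*

*(iii) $u$ is a polynomial on $I$ if and only if $c_k=\gamma(k)$ for all active $k$, where $\gamma$ is a polynomial of degree less than $\kappa$. The polynomials so obtained are exactly those of degree less than $\kappa$.*

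*Proof* Let $V$ be the span of the functions $\phi(t+i)$, $0\le i<L$, on $(0,1)$, and set $(R_dg)(t):=g((t+d)/2)$, $d=0,1$. By (R1),

$$R_d\,\phi(\cdot+i)=2\sum_{j=0}^{L-1}p_{2i+d-j}\,\phi(\cdot+j).$$

The matrices $(p_{2i+d-j})_{0\le i,j<L}$ are invertible. Indeed, if $(a_j)$ is a null vector and $A(z):=\sum_{j<L}a_jz^j$, then $PA$ is even or odd. By (a), $P(-z)$ divides $A(z)$, and so $A=0$.

(i) We may assume $I\subset(0,1)$. Suppose that some active coefficient is nonzero. After any number of refinements, the $L$ coefficients belonging to each dyadic subinterval of $(0,1)$ of that level are not all zero. Rescaling, we find for every $m\geq1$ a combination of integer translates of $\phi$ which vanishes on $(-m,m)$ and has a nonzero coefficient active on $(0,1)$.

Let $Z_m$ be the finite-dimensional space of the vectors of active coefficients of all combinations vanishing on $(-m,m)$. As $m'\to\infty$, the images of $Z_{m'}$ in $Z_m$ decrease, hence stabilize to a space $Z_m'$. We have $Z_1'\ne\{0\}$, and each restriction map $Z_{m+1}'\to Z_m'$ is onto. Successive extensions yield a sequence contradicting (R2).

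(ii) The operators $R_d$ are invertible on $V$. They map $V^\infty:=V\cap C^\infty[0,1]$ into itself, hence onto itself. If $g\in V$ is smooth on a subinterval, some product of the $R_d$'s maps it into $V^\infty$, and thus $g\in V^\infty$. Fix a norm on $V^\infty$. For all $j$ and $l$,

$$\|g^{(l)}\|_\infty\le2^{-jl}\,\|(R_0^{-j}g)^{(l)}\|_\infty\le C_l\,2^{-jl}\,\|R_0^{-1}\|^j\,\|g\|.$$

Taking $2^l>\|R_0^{-1}\|$ and letting $j\to\infty$, we obtain $g^{(l)}=0$. The second assertion follows, since a smooth piecewise polynomial is a polynomial.

(iii) The function $\widehat\phi(v)=\prod_{j\geq1}P(e^{-iv/2^j})$ has zeros of order at least $\kappa$ on $2\pi\mathbb{Z}\setminus\{0\}$. By Poisson summation, $\sum_k\gamma(k)\phi(\cdot-k)=\gamma*\phi$ when $\deg\gamma<\kappa$. This gives every polynomial of degree less than $\kappa$. In view of (i), it remains to show that, if $u$ is a polynomial of degree $m\ge0$ on $I$, then $m<\kappa$.

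Write $u=\sum_kc_k^j\phi(2^j\cdot-k)$, and apply (i) to $(1-\tau_{2^{-j}})^{m+1}u$. For large $j$, and for $k2^{-j}$ in a fixed compact subinterval of $I$, we find $c_k^j=\gamma_j(k)$ with $\deg\gamma_j\le m$. Equality holds, because the $m$-th difference of $u$ does not vanish there. Now

$$c^{j+1}_k=2\sum_{l\equiv k\ (\mathrm{mod}\ 2)}p_l\,c^j_{(k-l)/2}.$$

Comparing even and odd $k$, we get $\sum_l(-1)^lp_l\gamma_j((t-l)/2)=0$ identically in $t$. Differentiation in $t$ gives $\sum_l(-1)^lp_l\,l^i=0$ for $0\le i\le m$, i.e., $\kappa>m$. □

We now specify which activations may occur together in a NN.

**Definition 2.4** A family $\mathcal F\subset\mathcal R$, closed under reflection, is *separated* if, for $\phi_1,\phi_2\in\mathcal F$ (possibly equal) and odd positive integers $q_1,q_2$, the identity $Q_1(z^{q_1})=Q_2(z^{q_2})$ implies $q_1=q_2$.

A separated family contains no B-spline. Hence $\kappa\le L-1$ for all its members.

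**Proposition 2.5** *(i) If $\phi\in\mathcal R$ is not a B-spline, then $\{\phi,\phi^*\}$ is separated.*

*(ii) The whole family $\mathcal W$ is separated.*

*Proof* Part (i) follows by comparing degrees.

For (ii), suppose that $Q_1(z^{q_1})=Q_2(z^{q_2})$ with $q_1\neq q_2$. We may assume that $q_1,q_2$ are coprime and $q:=q_2\ge3$. Then $Q:=Q_1$ is a polynomial in $z^q$. Orthonormality gives $|P(z)|^2+|P(-z)|^2=1$ for $z=e^{iv}$. Thus $\kappa\geq1$ and

$$|Q(z)|^2\,t^\kappa+|Q(-z)|^2\,(1-t)^\kappa=1,\qquad t=\cos^2(v/2).$$

Replacing $v$ by $v+2\pi j/q$ does not change $Q(\pm z)$ and, for almost every $v$, produces at least three different values of $t$. For $\kappa\ge2$, this contradicts strict convexity in $t$. For $\kappa=1$, it gives $|Q|=1$ on the unit circle. Since $Q(0)\neq0$, we get $Q\equiv1$, and $\phi_1$ is the Haar function, which was excluded. □

The family $\mathcal W$ contains the Daubechies scaling functions of every order $\kappa\ge2$, their least asymmetric variants, and the coiflet scaling functions [6]. Monotone sigmoidal functions are obtained from

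$$P(z)=\Big(\frac{1+z}{2}\Big)^2\big(p+(1-p)z\big),\qquad 0<p<1,\quad p\neq1/2.$$

Here $\phi$ is the convolution of the hat function with a probability measure, (R2) holds by [10], and Proposition 2.5 (i) applies.

## 3 Sums of real dilates and translates

**Definition 3.1** A *regularity class* $X$ assigns to every interval $I$ a linear space $X(I)$, with $C^\infty(I)\subset X(I)\subset L^1_{\rm loc}(I)$, in such a way that:

(X1) membership in $X$ is preserved by restriction, and a function which belongs to $X$ near every point of $I$ belongs to $X(I)$;

(X2) membership in $X$ is preserved by invertible affine changes of variable.

Examples are $C^\infty$, $C^m$, and the local Hölder, Sobolev and Besov classes of positive smoothness.

Let $\phi\in\mathcal R$ and $w\in[1,2)$. A *grid* is a coset $G$ of $w^{-1}\mathbb{D}$ in $\mathbb{R}$. Set

$$\mathcal S(\phi,w,G):=\operatorname{span}\{\phi(2^jw(\cdot-a)):\ j\in\mathbb{Z},\ a\in G\},$$

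and let $\mathcal A(\phi,w)$ be the sum of these spaces over all grids. Fix $a\in G$. By (R1), every $u\in\mathcal S(\phi,w,G)$ is, for all sufficiently small $h=2^{-j}/w$, a finite sum

$$u(x)=\sum_kc_k\,\phi\Big(\frac{x-a}h-k\Big). \tag{3}$$

Thus Lemma 2.3 applies to $u$, with the integers replaced by points of $G$.

A *filter* is a finite real combination $B=\sum_\nu b_\nu\tau_{h_\nu}$ with shifts $h_\nu\ge0$. Its *length* is the largest shift. Products of nonzero filters are nonzero. Every filter preserves $\mathcal A(\phi,w)$, and filters with shifts in $w^{-1}\mathbb{D}$ preserve each $\mathcal S(\phi,w,G)$.

The plan is to use filters to turn a local relation first into a relation at the left endpoints of the supports, and then into one on the whole line, where the Fourier transform is available. We say that $u\in\mathcal A(\phi,w)$ *splits* at $y$ if $u=u^-+u^+$, where $u^-,u^+\in\mathcal A(\phi,w)$ have their (compact) supports in $(-\infty,y)$ and $(y,+\infty)$, respectively.

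**Lemma 3.2** *For every $u\in\mathcal A(\phi,w)$ there is an integer $D$ with the following property. For every $y\in\mathbb{R}$ and every sufficiently small $h=2^{-j}/w$, there is a nonzero filter $B=\sum_{k=0}^Db_k\tau_{kh}$ such that $Bu$ splits at $y$.*

*Proof* The function $u$ is a sum of $m$ expressions (3), with $m$ independent of $h$. The same is true of $Bu$, with the same points $a$, and its coefficients depend linearly on $(b_k)$. At most $D:=m(L+1)$ of the intervals $[a+kh,a+(k+L)h]$ contain $y$. The vanishing of the corresponding coefficients is a homogeneous system of at most $D$ equations in $D+1$ unknowns. □

**Lemma 3.3** *Suppose that $u\in\mathcal A(\phi,w)$ is not smooth on $(\alpha,\beta)$. Then there are a filter $B$, with shifts in $w^{-1}\mathbb{D}$ and length $\lambda$, and a point $x_0\in(\alpha+\lambda,\beta)$, such that $Bu$ vanishes in a left neighborhood of $x_0$, but in no neighborhood of $x_0$.*

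*Proof* Choose $y>\alpha$ such that $u$ is not smooth on $(y,\beta)$. For small $h=2^{-j}/w$ with $Dh<y-\alpha$, let $B_h$ be the filter of Lemma 3.2. Then $B_hu$ vanishes near $y$. If the support of some $B_hu$ meets $(y,\beta)$, we take as $x_0$ its first point to the right of $y$.

Otherwise $B_hu=0$ on $(y,\beta)$ for all these $h$. After normalization,

$$B_h=\sum_{k=0}^D\gamma_{k,h}\Big(\frac{1-\tau_h}h\Big)^k,\qquad\max_k|\gamma_{k,h}|=1.$$

Along a subsequence, the coefficients converge to a nonzero vector $(\gamma_k)$. Hence $\sum_k\gamma_ku^{(k)}=0$ on $(y,\beta)$ in the sense of distributions, and $u$ is smooth there, a contradiction. □

The condition $x_0\in(\alpha+\lambda,\beta)$ ensures that $Bg$ belongs to $X$ near $x_0$ whenever $g\in X((\alpha,\beta))$. We first separate different grids.

**Lemma 3.4** *Let $u_i\in\mathcal S(\phi,w,G_i)$, $1\le i\le m$, where the grids $G_i$ are distinct. If $\sum_iu_i$ is smooth on $I$, then every $u_i$ is a polynomial on $I$.*

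*Proof* We use induction on $m$, the case $m=1$ being Lemma 2.3 (ii). Suppose that $u_1$ is not a polynomial on $I$. Then it is not smooth, and Lemma 3.3 provides $B$ and $x_0$. We have $Bu_i\in\mathcal S(\phi,w,G_i)$ for all $i$. Moreover $x_0\in G_1$, since otherwise $Bu_1$ would vanish near $x_0$, by Lemma 2.3 (ii).

In a left neighborhood of $x_0$, the sum $\sum_{i\ge2}Bu_i$ is smooth, so each of its terms is a polynomial there. For $i\ge2$ we have $x_0\notin G_i$, and Lemma 2.3 (ii) shows that $Bu_i$ is a polynomial in a full neighborhood of $x_0$. Thus $Bu_1$ is smooth near $x_0$, hence a polynomial, hence zero near $x_0$. This contradicts the choice of $x_0$. □

**Lemma 3.5** *If $u\in\mathcal A(\phi,w)$ is smooth in a left neighborhood of $x_0$, there are a polynomial $p$ and a constant $c$ such that $u(x)=p(x)+c\,\phi(w(x-x_0))$ near $x_0$.*

*Proof* By Lemma 3.4, we may assume that $u$ has the form (3) and is a polynomial in a left neighborhood of $x_0$. By Lemma 2.3 (iii), this polynomial is represented near $x_0$ by a sum of the same form, which we subtract. By Lemma 2.3 (i), all the remaining terms vanish near $x_0$, except possibly a multiple of $\phi((x-x_0)/h)$. It remains to use repeatedly that $\phi(t)=2p_0\phi(2t)$ for $t<1/2$. □

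We turn to relations on the whole line.

**Lemma 3.6** *If $\phi\notin X(\mathbb{R})$, then $\mathcal A(\phi,w)\cap X(\mathbb{R})=\{0\}$.*

*Proof* A nonzero element of $\mathcal A(\phi,w)$ is a combination of distinct translates of a single dilate of $\phi$. If it belongs to $X(\mathbb{R})$, its leftmost term shows that $\phi\in X((-\infty,b))$ for some $b>0$. The identity

$$2p_0\phi(x)=\phi(x/2)-2\sum_{k\ge1}p_k\phi(x-k)$$

allows us to replace $b$ by $\min\{2b,b+1\}$. By iteration, $\phi\in X(\mathbb{R})$. □

An *exponential sum* is a finite sum $\sum_\nu c_\nu e^{-ia_\nu v}$ with real coefficients $c_\nu$ and real *frequencies* $a_\nu$. In the rest of this section, $\mathcal F$ is a separated family. For $(\phi_k,w_k)\in\mathcal F\times[1,2)$, we set $m_k(v):=P_k(e^{-iv/w_k})$.

**Lemma 3.7** *If two nonzero exponential sums $A_1,A_2$ satisfy*

$$A_1(2v)A_2(v)\,m_1(v)=A_2(2v)A_1(v)\,m_2(v), \tag{4}$$

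*then $\phi_1=\phi_2$ and $w_1=w_2$.*

*Proof* Let $U$ be the rational span of $1/w_1$, $1/w_2$ and the frequencies of $A_1,A_2$. Approximating a basis of $U$ by rational numbers, we obtain a $\mathbb{Q}$-linear map $\rho:U\to\mathbb{Q}$ which moves these finitely many numbers as little as we wish. We choose it so that distinct frequencies remain distinct, $\rho(1/w_k)>0$, and

$$\rho(1/w_1)/\rho(1/w_2)\in(1/2,2)\setminus\{1\}\qquad\text{if }w_1\ne w_2.$$

Multiplying $\rho$ by a positive integer, we make its values at all these numbers integers. Let $n_k:=\rho(1/w_k)$, and let $q_k$ be the odd part of $n_k$. Then $q_1=q_2$ only if $w_1=w_2$.

Distinct exponentials are linearly independent, so we may substitute $z^{\rho(a)}$ for $e^{-iav}$ in (4). We find a nonzero rational function $R$ with

$$\frac{P_1(z^{n_1})}{P_2(z^{n_2})}=\frac{R(z^2)}{R(z)}. \tag{5}$$

The functions $1+z^l=(1-z^{2l})/(1-z^l)$ and $Q_k(z^{2l})/Q_k(z^l)$ have the same form as the right-hand side of (5). Hence the polynomials $H_k(z):=Q_k(z^{q_k})$, which are clean by Lemma 2.2, satisfy

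$$H_1(z)/H_2(z)=c\,S(z^2)/S(z)$$

for some rational function $S\neq0$ and some constant $c\neq0$. Denoting by $e_k(z)$ and $s(z)$ the orders of $H_k$ and $S$ at $z\ne0$, we have

$$e_1(z)-e_2(z)=s(z^2)-s(z). \tag{6}$$

Consider the finite set $Z:=\{z\neq0:\ s(z)>0\}$. By (a), every $\zeta\in Z$ has a square root $y$ with $e_1(y)=0$. Then (6) gives $s(y)\ge s(\zeta)>0$. Thus every point of $Z$ is the square of a point of $Z$, and squaring permutes $Z$. In particular, $y\in Z$ implies $-y\notin Z$, and

$$e_1(-y)=e_2(-y)+s(y^2)-s(-y)>0.$$

By (b), $Z$ is empty. Exchanging the two indices, we see that $s$ is never negative either. Hence $e_1=e_2$, and $H_1=H_2$, since $H_k(0)\neq0$ and $H_k(1)=1$.

As $\mathcal F$ is separated, $q_1=q_2$. Therefore $w_1=w_2$, $n_1=n_2$ and $Q_1=Q_2$. Now (5) reads

$$R(z^2)/R(z)=\big((1+z^{n_1})/2\big)^{\kappa_1-\kappa_2}.$$

As $z\to0$, the left-hand side is asymptotic to an integer power of $z$, with coefficient $1$. Hence $\kappa_1=\kappa_2$, and $P_1=P_2$. □

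The next proof uses the classical device of a shortest relation, as in Artin's proof of the independence of characters.

**Lemma 3.8** *Let $(\phi_k,w_k)\in\mathcal F\times[1,2)$ be finitely many distinct pairs, with $\phi_k\notin X(\mathbb{R})$, and let $u_k\in\mathcal A(\phi_k,w_k)$. If $\sum_ku_k\in X(\mathbb{R})$, then all the $u_k$ vanish.*

*Proof* Take a counterexample with the least number of terms. All its terms are nonzero and, by Lemma 3.6, there are at least two. After a common dilation by a power of $2$, we can write $\widehat u_k(v)=A_k(v)\widehat\phi_k(v/w_k)$, with nonzero exponential sums $A_k$. Define $g_k\in\mathcal A(\phi_k,w_k)$ by

$$\begin{aligned}\widehat g_k(v)&:=A_1(v)\,\widehat u_k(2v)-A_1(2v)m_1(v)\,\widehat u_k(v)\\&\phantom{:}=\big[A_1(v)A_k(2v)m_k(v)-A_1(2v)A_k(v)m_1(v)\big]\,\widehat\phi_k(v/w_k).\end{aligned}$$

The sum $\sum_kg_k$ is a finite combination of dilates and translates of $\sum_ku_k$, so it belongs to $X(\mathbb{R})$. Since $g_1=0$, minimality gives $g_2=0$. This is (4), and Lemma 3.7 yields a contradiction. □

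We are now able to prove the main result of this section.

**Theorem 3.9** *Let $\mathcal F$ be a separated family and $X$ a regularity class. Let $u_k\in\mathcal S(\phi_k,w_k,G_k)$, for finitely many distinct triples $(\phi_k,w_k,G_k)$ with $\phi_k\in\mathcal F$, $\phi_k\notin X(\mathbb{R})$ and $w_k\in[1,2)$. If $\sum_ku_k\in X(I)$, then every $u_k$ is a polynomial on $I$.*

*Proof* By Lemma 3.4, it suffices to prove the following claim: if $u_k\in\mathcal A(\phi_k,w_k)$, $1\le k\le m$, where the pairs $(\phi_k,w_k)$ are distinct, and if $\sum_ku_k\in X(I)$, then every $u_k$ is smooth on $I$. We use induction on $m$, starting from the empty sum.

Suppose that $u_1$ is not smooth on $I$, and take $B$ and $x_0$ from Lemma 3.3. In a left neighborhood of $x_0$ we have $Bu_1=0$. By the induction hypothesis, all the $Bu_k$ are smooth there. Set $f_k(x):=\phi_k(w_kx)$. By Lemma 3.5, near $x_0$ each $Bu_k$ differs by a polynomial from some $c_kf_k(\cdot-x_0)$. Moreover $c_1\ne0$, by the choice of $x_0$. Hence, for some $\delta>0$,

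$$g:=\sum_{k=1}^mc_kf_k\in X((-\infty,\delta)).$$

Let $y:=\delta/2$. By Lemma 3.2, we can choose successively nonzero filters $B_1,\dots,B_m$ such that $B_k\cdots B_1f_k$ splits at $y$. A splitting at $y$ is preserved by every sufficiently short filter. We may therefore arrange that $\widetilde B:=B_m\cdots B_1$ has length less than $y$ and that every $\widetilde Bf_k$ splits at $y$.

Let $g_k\in\mathcal A(\phi_k,w_k)$ be the part of $\widetilde Bf_k$ to the left of $y$. It is nonzero, because the support of $\widetilde Bf_k$ begins at the least shift of $\widetilde B$. The function $\sum_kc_kg_k$ coincides with $\widetilde Bg$ on $(-\infty,y)$, and vanishes on $(y-\varepsilon,+\infty)$ for some $\varepsilon>0$. Therefore it belongs to $X(\mathbb{R})$. Since $c_1g_1\ne0$, this contradicts Lemma 3.8. □

## 4 Identifiability of neural networks

Let $\mathcal F$ be a separated family, for instance $\mathcal F=\mathcal W$. We consider NNs of the form

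$$\mathcal N(x)=\alpha_0+\sum_{k=1}^N\alpha_k\,\sigma_{\phi_k}(\ell_k(x)),\qquad\ell_k(x)=x\cdot w_k-\theta_k, \tag{7}$$

where $\phi_k\in\mathcal F$, $w_k\in\mathbb{R}^n\setminus\{0\}$ and $\alpha_k,\theta_k\in\mathbb{R}$. The pairs $(\phi_k,\ell_k)$ are the *neurons*. Throughout this section, $\Omega\subset\mathbb{R}^n$ is nonempty, open and connected.

**Definition 4.1** Two neurons $(\phi,\ell)$ and $(\widetilde\phi,\widetilde\ell)$ are *related* if, for some $j\in\mathbb{Z}$ and $d\in\mathbb{D}$,

$$\widetilde\phi=\phi,\quad\widetilde\ell=2^j\ell+d,\qquad\text{or}\qquad\widetilde\phi=\phi^*,\quad\widetilde\ell=-2^j\ell+d.$$

This is an equivalence relation. The sum of the terms of (7) in one equivalence class is a *block*.

By (2) and (III), every block can be brought, up to an additive constant, into the *normal form*

$$\sum_{k\in\mathbb{Z}}c_k\,\sigma_\phi(\ell(x)-k), \tag{8}$$

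with a single $\phi$, a single affine function $\ell$, and finitely many nonzero $c_k$. The truncated series of [4, Theorem 4.3] have this form.

A continuous function $f$ on $\Omega$ is said to be *of class $X$* if, for almost every $(x,e)\in\mathbb{R}^n\times\mathbb{R}^n$, the function $t\mapsto f(x+te)$ belongs to $X(I)$ whenever $x+Ie\subset\Omega$. Smooth functions are of class $X$ for every $X$. Functions in a Hölder space, and continuous functions in a Sobolev space $W^{m,p}_{\rm loc}(\Omega)$, are of the corresponding class.

**Theorem 4.2** *Let $X$ be a regularity class such that $\sigma_{\phi_k}\notin X(\mathbb{R})$ for all $k$; the choice $X=C^\infty$ is always admissible. For the NN in (7), the following are equivalent:*

*(i) $\mathcal N$ is of class $X$ on $\Omega$;*

*(ii) every block of $\mathcal N$ is a polynomial on $\Omega$;*

*(iii) in the normal form (8) of every block, the coefficients $c_k$ with $(k,k+L)\cap\ell(\Omega)\ne\emptyset$ are the values at $k$ of a polynomial of degree less than $\kappa$, where $L$ and $\kappa$ refer to the function $\phi$ of that block.*

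*Proof* No $\phi\in\mathcal R$ is smooth, by Lemma 2.3 (ii), so $X=C^\infty$ is admissible. Conditions (ii) and (iii) are equivalent by Lemma 2.3 (iii), and (ii) implies (i).

Assume (i). Among the countably many affine functions $\ell_k\pm2^j\ell_m-d$, consider those which are not identically zero. For almost every $(x,e)$, none of them vanishes at $x$, all the numbers $w_k\cdot e$ are nonzero, and $t\mapsto\mathcal N(x+te)$ belongs to $X(I)$ whenever $x+Ie\subset\Omega$. Fix such a pair $(x,e)$ and such an interval $I$.

Unrelated neurons have unrelated restrictions to this line. By (2), we may assume that all the slopes $w_k\cdot e$ are positive. The derivatives in $t$ of the blocks then belong to spaces $\mathcal S(\phi,w,G)$ with distinct triples $(\phi,w,G)$. The locally integrable functions whose primitives belong to $X$ form a regularity class, which contains none of the $\phi_k,\phi_k^*$. By Theorem 3.9, every block is a polynomial on $x+Ie$.

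Write a block as $U(\ell(x))$. The admissible pairs $(x,e)$ are dense, so the open intervals $\ell(x+Ie)$ cover the interval $\ell(\Omega)$. Thus $U$ is locally a polynomial on $\ell(\Omega)$, hence a polynomial there. □

Applied to the difference of two NNs, Theorem 4.2 reduces every identity on $\Omega$ to an identity between polynomials. On the whole space, the polynomials disappear.

**Theorem 4.3** *Two NNs of the form (7) coincide on $\mathbb{R}^n$ if and only if they can be transformed into the same NN by applying* (III) *and* (2) *finitely many times and collecting equal neurons. If all neurons use the same $\phi\in\mathcal W$, then* (III) *alone suffices.*

*Proof* The transformations do not change the function. Conversely, suppose that the two NNs coincide. In each equivalence class, bring their blocks into the form (8), with the same $\phi$ and $\ell$, and call the coefficients $c_k$ and $\widetilde c_k$. By Theorem 4.2, the difference of the two blocks is a polynomial. Being bounded, it is constant. Hence $\sum_k(c_k-\widetilde c_k)\phi(\cdot-k)=0$, and $c_k=\widetilde c_k$. The constant terms then agree as well.

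Finally, $\phi^*\neq\phi$ for $\phi\in\mathcal W$, since the Haar function is the only symmetric, real, compactly supported orthonormal scaling function [6, Sect. 8.1]. Related neurons with the same $\phi$ therefore have the same orientation, and (2) is not needed. □

**Corollary 4.4** *Suppose that the neurons of (7) are pairwise unrelated, and that $\alpha_1,\dots,\alpha_N\ne0$. Let $\widetilde{\mathcal N}$ be another NN with activations from $\mathcal F$, equal to $\mathcal N$ on $\Omega$.*

*(i) If $\ell_k(\Omega)$ meets $(0,L_k)$ for every $k$, then every neuron of $\mathcal N$ is related to one of $\widetilde{\mathcal N}$. In particular, $\widetilde{\mathcal N}$ has at least $N$ neurons.*

*(ii) If $\ell_k(\Omega)\supset[0,L_k]$ for every $k$, and $\widetilde{\mathcal N}$ has at most $N$ neurons, then the two NNs are the same, up to the order of the neurons and the reflections (2).*

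*Proof* A function $\phi\in\mathcal F$ is not smooth on any subinterval of $(0,L)$. Otherwise, by Lemma 2.3, a nonzero polynomial of degree less than $\kappa\le L-1$ would have $L-1$ zeros. Hence the singular support of $\sigma_\phi$ is $[0,L]$. Part (i) now follows from Theorem 4.2, applied to $\mathcal N-\widetilde{\mathcal N}$.

In (ii), $\widetilde{\mathcal N}$ has exactly one neuron in each of the $N$ classes. After a possible reflection, the function

$$\alpha_k\sigma_{\phi_k}(t)-\widetilde\alpha_k\sigma_{\phi_k}(2^jt+d)$$

is a polynomial on an open interval containing $[0,L_k]$. Comparing singular supports, we get $j=d=0$, and then $\widetilde\alpha_k=\alpha_k$. The constant terms must then be equal. □

The assumptions on the neurons and on the $\alpha_k$ fail only on a countable union of proper affine subspaces of the parameter space. Taking $\Omega=\mathbb{R}^n$, we see that almost every NN (II) with a fixed $\phi\in\mathcal W$ is determined, up to a permutation, by its size and its values. If the activations are unknown members of $\mathcal W$, they too are determined, up to reflection.

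**Corollary 4.5** *Let $\phi\in\mathcal R$ not be a B-spline, let $\sigma_\phi\notin X(\mathbb{R})$, and let $\Omega$ be bounded. A function of class $X$ on $\Omega$ coincides there with some NN* (II) *if and only if it is a polynomial of degree at most $\kappa$.*

*Proof* Necessity follows from Proposition 2.5 (i), Theorem 4.2 and Lemma 2.3 (iii). By the same lemma, every power $(x\cdot w)^m$, $m\le\kappa$, is a NN on $\Omega$. These powers span the polynomials of degree at most $\kappa$. □

## 5 The case of spline wavelets

The examples given in [4, Sect. 4] are obtained from the B-spline $h_r$ of order $r+1$, $r\geq1$, supported on $[0,r+1]$, by setting

$$\widehat\phi(v):=\widehat h_r(v)\,E(v)^{-1/2},\qquad E(v):=\sum_{k\in\mathbb{Z}}|\widehat h_r(v+2\pi k)|^2. \tag{9}$$

These are the Battle–Lemarié scaling functions. They decay exponentially, and $\sigma_\phi(t)=1-\sigma_\phi(r+1-t)$. Since $\sigma_\phi$ is a piecewise polynomial, the parameters of a NN cannot be recovered from an arbitrary open set. On the whole space, however, there are no exceptional parameters.

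**Theorem 5.1** *Let $\phi$ be given by (9), with $r\ge1$. Let $\ell_1,\dots,\ell_N$ be nonconstant affine functions on $\mathbb{R}^n$, such that $\ell_k\ne\ell_m$ and $\ell_k\ne r+1-\ell_m$ for $k\neq m$. Then the functions $1,\ \sigma_\phi\circ\ell_1,\dots,\sigma_\phi\circ\ell_N$ are linearly independent on $\mathbb{R}^n$.*

*Proof* The trigonometric polynomial $E$ is positive on $\mathbb{R}$. Up to a nonvanishing factor, it is the Euler–Frobenius polynomial of degree $2r$ in $e^{-iv}$, whose zeros are simple and negative [3, Ch. 6]. Let $\zeta$ be a zero of $E$ at least distance $\beta>0$ from the real axis. Then $E^{-1/2}$ is holomorphic for $|\operatorname{Im}v|<\beta$.

Suppose that there is a nontrivial relation. Restrict it to a line on which the assumptions on the $\ell_k$ remain valid, and use the symmetry of $\sigma_\phi$ to make all slopes positive. Differentiating and taking Fourier transforms, we obtain

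$$\sum_{k=1}^mA_k(v)\,\widehat h_r(v/w_k)\,E(v/w_k)^{-1/2}=0,\qquad v\in\mathbb{R},$$

with $0<w_1<\dots<w_m$ and nonzero exponential sums $A_k$. Clearly $m\ge2$. The sum $F$ of the terms with $k\ge2$ is holomorphic for $|\operatorname{Im}v|<w_2\beta$. By analytic continuation, in this strip,

$$F(v)^2\,E(v/w_1)=\big[A_1(v)\,\widehat h_r(v/w_1)\big]^2\not\equiv0.$$

At $v=w_1\zeta$, the left-hand side has odd order, while the right-hand side has even order. This is a contradiction. □

**Remark 5.2** The B-splines, including the Haar function, must be excluded from Theorem 4.3. For the B-spline $h$ of order $\kappa$ and every $w>0$,

$$(1-e^{-iv})^\kappa\,\widehat h(v/w)=w^\kappa\,(1-e^{-iv/w})^\kappa\,\widehat h(v).$$

Hence some nonconstant NN with all weights equal to $1$ coincides with one having all weights equal to $w$. Together with Proposition 2.5 (i), this shows that, for $\phi\in\mathcal R$, refinement and reflection generate all identities on $\mathbb{R}^n$ *if and only if* $\phi$ is not a B-spline.

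**Remark 5.3** Compact support cannot be replaced by $r$-regularity. By the Fejér–Riesz theorem, $E(v)=|C(e^{-iv})|^2$ for a real polynomial $C$ with $C(1)=1$. Then $\widehat\phi(v):=\widehat h_r(v)/C(e^{-iv})$ defines another real orthonormal scaling function of the same $r$-regular spline multiresolution approximation, as in Strömberg's construction [16]. Since $h_r$ is a finite combination of its translates, the identities of Remark 5.2 carry over to this $\sigma_\phi$. In view of Theorem 5.1, identifiability thus depends on the choice of the scaling function, and not only on the multiresolution approximation.

**Remark 5.4** Our results concern exact identities and one hidden layer; no stability estimate is claimed. With more layers, the reproduction of linear functions on bounded intervals produces further identities [13], which we have not classified.
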